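\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Sharp limits to the pointwise accuracy of spline estimators with equidistant knots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the exact order of the smallest maximal mean squared error over a H\"older ball that a spline estimator can have at an interior point $x$. The spline has degree $2q-1$, equidistant knots and a penalty on its $q$th derivative, and the design consists of the quantiles of a smooth positive density. The number of knots and the smoothing parameter are non-random, but may depend in any way on $x$ and on the sample size $N$. Existing theory gives the rate that corresponds to $2q$ derivatives. We show that the rate for $2q+1$ derivatives is attainable at every $x$, and that the rate for $2q+2$ derivatives cannot be exceeded at any $x$. In between, the answer is arithmetic. The minimax rate for smoothness $2q+1+\beta$, $0<\beta\le1$, is attainable if and only if $x$ is rational or $|x-j/l|\ge cl^{-1-1/\beta}$ for some $c>0$ and all fractions $j/l$. For cubic splines and six bounded derivatives, locally chosen parameters reduce the integrated mean squared error on an interior interval from order $N^{-8/9}$ to order $N^{-12/13}$.
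\end{abstract}

\section{Introduction}

Suppose that a smooth function $f$ on $[0,1]$ is to be estimated from
\begin{equation}
Y_i=f(x_i)+\epsilon_i\quad(i=1,\ldots,N),
\label{eq:model}
\end{equation}
where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. A spline estimator of $f$ is specified by a degree $p$, a penalty order $q$, a number $K$ of knot intervals and a smoothing parameter $\lambda$. Its bias has two sources. The approximation bias oscillates between the knots like a Bernoulli polynomial \citep{AS80,ZSW98}. The shrinkage bias is caused by the penalty and dominates when there are many knots \citep{LR08,WSR11}. \citet{CKO09} studied the two together.

\citet{SK16} derived one equivalent kernel for all values of $k_q=\lambda^{1/(2q)}\pi K$. They recommend $p=2q-1$, and for this degree their Theorem~2 and Corollary~1 lead to a pointwise mean squared error of order $N^{-4q/(4q+1)}$ for every $k_q$. The later results of \citet{X19} and \citet{HS21} cover other norms and models, but give no faster rate for this degree. \citet{CFF20} remove the leading bias of regression splines by adding a correction to the estimator.

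The expansion of \citet{SK16} leaves room for improvement within the original family. When $p=2q-1$, both parts of the bias are multiples of the same derivative $f^{(2q)}(x)$. They can therefore be made to cancel without any knowledge of $f$. What remains depends on the position of $x$ between two knots, and this position is controlled only through the integer $K$.

Related effects are known in other settings. The $L_2$ projection onto splines gains one order of accuracy at special points of each knot interval; see \citet{W95} for such superconvergence. \citet{H98} studied bandwidths that annihilate the bias of a kernel estimator, but these depend on the unknown function. Continued fractions govern the minimax rates in boxcar deconvolution \citep{JR04}, where the irrational number is part of the model.

Here we determine how much can be gained at interior points by non-random choices of $K$ and $\lambda$, for equidistant knots and regular designs. For $p=2q-1$ we obtain matching upper and lower bounds for the maximal risk, uniformly from regression splines to smoothing splines. The gain lies between one and two derivatives, and its size at $x$ is fixed by the irrationality exponent of $x$. We also find the exact order of the integrated risk. For the equidistant design we identify a value $k_q^*<1$ above which a fixed $k_q$ allows no gain, and show that at almost every point no other degree gains two derivatives. To our knowledge, neither these rates nor the lower bounds have appeared before.

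\section{Model and pointwise risk}

Let the design points in (\ref{eq:model}) satisfy $\int_0^{x_i}g(t)dt=i/N$, where $g\in C^2[0,1]$ is a positive density. The equidistant design is the case $g\equiv1$. For $1\le K\le N$ let $\cS$ be the space of splines of degree $p$ on $[0,1]$ with simple knots at $j/K$. For $1\le q\le p$ and $\lambda\ge0$, the estimator $\widehat f$ solves
\begin{equation}
\min_{u\in\cS}\left[\frac1N\sum_{i=1}^N\{Y_i-u(x_i)\}^2+\lambda\int_0^1\{u^{(q)}(t)\}^2dt\right].
\label{eq:min}
\end{equation}
We call $(K,\lambda)$ admissible if the solution is unique, which for $N\ge q$ can fail only when $\lambda=0$. Put
$$
h=\max\{K^{-1},\lambda^{1/(2q)}\}.
$$
Up to a bounded factor this is the bandwidth $h(k_q)$ of \citet{SK16}.

For $s>0$ let $\ell$ be the largest integer smaller than $s$. The H\"older ball $\cF_s$ consists of all $f$ with $|f^{(j)}|\le1$ $(j=0,\ldots,\ell)$ and $|f^{(\ell)}(t)-f^{(\ell)}(t')|\le|t-t'|^{s-\ell}$ on $[0,1]$. We study
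$$
R(x,K,\lambda)=\sup_{f\in\cF_s}E\{\widehat f(x)-f(x)\}^2,\qquad R_N(x)=\inf_{K,\lambda}R(x,K,\lambda),
$$
where the infimum is over all admissible pairs. The benchmark is
$$
\Delta_N(s)=N^{-2s/(2s+1)},
$$
the minimax rate over all estimators when the errors are Gaussian \citep{T09}.

Throughout, $\cI\subset(0,1)$ is a fixed compact interval of positive length and $N$ is sufficiently large. Unless $x$ is held fixed, the positive constants $c$ and $C$, and those implied by $O$ and $\asymp$, depend only on $p,q,s,\sigma,g,\cI$ and on any other fixed parameter of the statement. We write $\dist{\theta}$ for the distance from $\theta$ to the nearest integer. The irrationality exponent $\kappa(x)\in[2,\infty]$ of an irrational $x$ is the supremum of those $\kappa$ for which $|x-j/l|<l^{-\kappa}$ has infinitely many solutions. Almost all numbers, and all algebraic irrationals, have $\kappa(x)=2$. These facts, and the theorems of Dirichlet, Khinchin and Jarn\'{\i}k--Besicovitch used below, can be found in \citet{B04}.

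\section{Moments of the effective kernel}

Define the form
$$
[u,v]=\frac1N\sum_{i=1}^Nu(x_i)v(x_i)+\lambda\int_0^1u^{(q)}v^{(q)}.
$$
The effective kernel at $x$ is the spline $W\in\cS$ with $[W,u]=u(x)$ for all $u\in\cS$. It satisfies $\widehat f(x)=N^{-1}\sum_iW(x_i)Y_i$. Let $B$ be the cardinal B-spline of degree $p$ with support $[0,p+1]$. The functions $B_j(t)=B(Kt-j)$ $(j=-p,\ldots,K-1)$ form a basis of $\cS$. For $u\in\cS$ let $u^*$ be the step function whose value on a knot interval $J$ is $\sum_{l=0}^qh^l\sup_J|u^{(l)}|$.

Exponential bounds for equivalent kernels are well known; one example is Lemma~4 of \citet{SK16}. Our lower bounds must cover every pair $(K,\lambda)$, so we need a version for the exact kernel.

\begin{lemma}\label{lem:decay}
Let $0\le\lambda\le1$ and $x\in[0,1]$. Every admissible pair satisfies $\mathrm{var}\{\widehat f(x)\}\ge c/(Nh)$. There are constants $C_0,\eta>0$ such that, if $Nh\ge C_0$, then the pair is admissible, $\mathrm{var}\{\widehat f(x)\}\le C/(Nh)$, and $W=\sum_jw_jB_j$ satisfies
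\begin{equation}
|w_j|\le Ch^{-1}e^{-\eta|j/K-x|/h},\qquad\int_0^1e^{2\eta|t-x|/h}W^*(t)^2dt\le Ch^{-1}.
\label{eq:decay}
\end{equation}
\end{lemma}

The bias is determined by the moments $\mu_m=N^{-1}\sum_iW(x_i)(x_i-x)^m$, of which $\mu_0=1$. To describe the others, put $r=p+1$, $\rho=\lambda K^{2q}/g(x)$ and, for $j\ge2$,
$$
S_j(z,\theta)=\sum_{l\ne0}\frac{e^{2\pi\ii l\theta}}{(z+2\pi l)^j},\qquad
\psi_j(\theta)=S_j(0,\theta)=-\frac{\ii^j\mathcal B_j(\{\theta\})}{j!}.
$$
Here $\mathcal B_j$ is the Bernoulli polynomial and $\{\theta\}$ is the fractional part. For odd $j$, the zeros of $\psi_j$ modulo one are $0$ and $1/2$, and both are simple. For even $j$, the function $\psi_j$ is real, its maximum is $\psi_j(0)=2\zeta(j)(2\pi)^{-j}$, and $\psi_j(1/2)<0$. Let
\begin{equation}
A(z,\theta)=\frac{1+z^rS_r(z,\theta)}{1+\rho z^{2q}+z^{2r}\{S_{2r}(z,0)+\rho S_{2r-2q}(z,0)\}},
\label{eq:symbol}
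\end{equation}
and define $a_m$ by $A(\omega/K,\theta)=1+\sum_{m\ge1}a_m(\theta)\omega^m$. Apart from a phase factor, (\ref{eq:symbol}) is the Fourier transform of the equivalent kernel on the real line found by \citet{SK16}. Their Lemma~3 gives the moments of that kernel up to order $\min(p+1,2q)$. We need two more.

\begin{lemma}\label{lem:moments}
There is $h_0\in(0,1)$ such that, for $x\in\cI$, $C_0/N\le h\le h_0$ and each fixed $m\ge1$,
$$
\mu_m=m!\,\ii^{-m}a_m(Kx)+O(N^{-1}+\delta_m).
$$
If $g\equiv1$, this holds for all $p\ge q$ with $\delta_m=e^{-c/h}$. If $p=2q-1$, it holds for general $g$ with $\delta_m=h^{\max(m+1,2q+2)}$.
\end{lemma}

For $p=2q-1$, expansion of (\ref{eq:symbol}) gives $a_m=0$ for $m<2q$, and
\begin{align}
K^{2q}a_{2q}(\theta)&=\psi_{2q}(\theta)-\rho,\label{eq:a0}\\
K^{2q+1}a_{2q+1}(\theta)&=-2q\,\psi_{2q+1}(\theta),\label{eq:a1}\\
K^{2q+2}a_{2q+2}(\theta)&=\begin{cases}q(2q+1)\psi_{2q+2}(\theta),&q\ge2,\\[2pt]
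3\psi_4(\theta)-\frac1{720}-\frac{\rho}{12}-\rho\{\psi_2(\theta)-\rho\},&q=1.\end{cases}\label{eq:a2}
\end{align}
Since $\rho\ge0$, the expressions (\ref{eq:a0}) and (\ref{eq:a1}) vanish together only when $\dist\theta=0$ and $\rho=\psi_{2q}(0)$. At these values (\ref{eq:a2}) is positive for $q\ge2$ and equals $-1/240$ for $q=1$. In the latter case $\rho=1/12$, which corresponds to the weights $(1,10,1)/12$ of Numerov's difference scheme.

\section{Local risk of spline estimators}

In this section $p=2q-1$. We abbreviate $\psi=\psi_{2q}$ and $\bar s=\min(s,2q+2)$.

\begin{theorem}\label{th:risk}
Let $p=2q-1$ and $s>0$, and let $C_0$ be a sufficiently large constant. Uniformly in $x\in\cI$, $1\le K\le N$ and $0\le\lambda\le1$ with $Nh\ge C_0$,
\begin{equation}
R(x,K,\lambda)\asymp\frac1{Nh}+\left\{\lambda-\frac{g(x)\psi(Kx)}{K^{2q}}\right\}^2+\frac{\dist{Kx}^2}{K^{4q+2}}+h^{2\bar s}.
\label{eq:risk}
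\end{equation}
For all other admissible pairs, $R(x,K,\lambda)\ge c$.
\end{theorem}

The second term in (\ref{eq:risk}) can be removed by the choice of $\lambda$. The third is small when $x$ is close to a knot. The fourth cannot be removed, however smooth the functions are. This suggests the following rule: among all $K\ge1$ with $\psi(Kx)\ge0$, choose one that minimizes
\begin{equation}
\Phi(K)=\frac KN+\frac{\dist{Kx}^2}{K^{4q+2}}+\frac1{K^{2\bar s}},\qquad\text{and set}\quad\lambda=\frac{g(x)\psi(Kx)}{K^{2q}}.
\label{eq:rule}
\end{equation}
The next theorem shows that this rule is optimal up to a constant. Its risk is described by
$$
D_N(x)=\min_{j\in\mathbb Z,\;l\ge1}\max\left\{l,\;\left(N|x-j/l|^2\right)^{1/(4q+1)}\right\}.
$$

\begin{theorem}\label{th:best}
Let $p=2q-1$ and $s>0$. Uniformly in $x\in\cI$,
$$
R_N(x)\asymp\Delta_N(\bar s)+D_N(x)/N,
$$
and rule (\ref{eq:rule}) attains this order.
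\end{theorem}

\begin{corollary}\label{cor:dioph}
Let $p=2q-1$ and fix $x\in(0,1)$.
\begin{itemize}
\item[(a)] If $s\le2q+1$, then $R_N(x)\asymp\Delta_N(s)$.
\item[(b)] If $s=2q+1+\beta$ with $0<\beta\le1$, then $R_N(x)=O\{\Delta_N(s)\}$ if and only if $x$ is rational or $\inf_{l\ge1}l^{1/\beta}\dist{lx}>0$.
\item[(c)] If $s\ge2q+2$, then $0<\liminf_NR_N(x)/\Delta_N(2q+2)<\infty$. If also $x$ is irrational, then
$$
\liminf_{N\to\infty}\frac{-\log R_N(x)}{\log N}=\frac{2s_x}{2s_x+1},\qquad s_x=2q+1+\frac1{\kappa(x)-1}.
$$
\item[(d)] If $s\ge2q+2$ and $\gamma\ge0$, then $R_N(x)=O\{\Delta_N(2q+2)(\log N)^\gamma\}$ holds for almost every $x$ when $\gamma>2/(4q+5)$, and for almost no $x$ otherwise.
\end{itemize}
\end{corollary}

For $\beta<1$ the condition in (b) holds almost everywhere. By the Jarn\'{\i}k--Besicovitch theorem, the points at which it fails form a set of Hausdorff dimension $2\beta/(1+\beta)$. For $\beta=1$ it holds only on the null set of rational and badly approximable numbers.

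As an example, take cubic splines with $q=2$ and $s\ge6$. The best risk has order $N^{-12/13}$ at $x=1/3$ and at $x=2^{-1/2}$. At a point with $\kappa(x)=3$ the exponent in (c) is $11/12$, and at a Liouville number it is $10/11$. All of these improve on the usual exponent $8/9$.

For a given $N$, the unfavourable points lie near fractions with small denominators, but not extremely near them. They are rare enough not to affect the order of the average risk.

\begin{theorem}\label{th:int}
Let $p=2q-1$, $s\ge2q+2$ and $\nu>0$. Then
$$
\left\{\int_\cI R_N(x)^\nu dx\right\}^{1/\nu}\asymp
\begin{cases}
\Delta_N(2q+2),&\nu<2q+5/2,\\
\Delta_N(2q+2)(\log N)^{1/\nu},&\nu=2q+5/2,\\
\Delta_N(2q+1)N^{-1/\{\nu(4q+3)\}},&\nu>2q+5/2,
\end{cases}
$$
and $\sup_{x\in\cI}R_N(x)\asymp\Delta_N(2q+1)$.
\end{theorem}

In particular, the variable bandwidth estimator that applies (\ref{eq:rule}) at each $x$ has integrated mean squared error $O\{\Delta_N(2q+2)\}$ on $\cI$, uniformly over $\cF_{2q+2}$. The resulting curve is not itself a spline.

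\section{Choice of parameters}

\citet{SK16} propose to fix $k_q$ and then to search over $K$. We now ask what this restriction costs. As in their article, let $g\equiv1$, so that $\rho=(k_q/\pi)^{2q}$. The relevant threshold is
$$
k_q^*=\pi\psi_{2q}(0)^{1/(2q)}=\tfrac12\{2\zeta(2q)\}^{1/(2q)}.
$$
It lies between $1/2$ and $1$. For instance, $k_1^*=\pi/12^{1/2}\approx0.907$ and $k_2^*=\pi/720^{1/4}\approx0.606$.

\begin{theorem}\label{th:fixed}
Let $g\equiv1$, $p=2q-1$ and $s\ge2q+2$. Fix $k_q\ge0$ and $x\in(0,1)$, and let $R_N(x;k_q)$ be the minimum of $R(x,K,\lambda)$ over admissible pairs with $\lambda^{1/(2q)}\pi K=k_q$.
\begin{itemize}
\item[(a)] If $k_q>k_q^*$, then $R_N(x;k_q)\asymp\Delta_N(2q)$.
\item[(b)] If $k_q<k_q^*$, then $R_N(x;k_q)\ge c\Delta_N(2q+1)$. If also $\kappa(x)=2$, then $R_N(x;k_q)=\Delta_N(2q+1)N^{o(1)}$.
\item[(c)] If $k_q=k_q^*$ and $\kappa(x)=2$, then $R_N(x;k_q)=\Delta_N(2q+2)N^{o(1)}$ for $q\ge2$, and $R_N(x;k_q)=\Delta_N(3)N^{o(1)}$ for $q=1$.
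\end{itemize}
\end{theorem}

Thus the rate of \citet{SK16} is sharp for the values $k_q>1$ that they recommend. For $k_q\le k_q^*$ it can be improved at almost every point. The reason is that the bias constant in their Corollary~1 depends on $K$ through $\{Kx\}$, and in this range it can approach zero. At $k_q=k_q^*$, Theorem~\ref{th:risk} shows that a single fit has risk of order $K/N+K^{-4q-4}$ at each of its knots in $\cI$, provided $K\le N/C_0$.

The value $k_q^*$ is also forced by any gain of more than one derivative. Suppose that $R(x,K,\lambda)=o\{\Delta_N(2q+1)\}$. The first term of (\ref{eq:risk}) gives $hN^{1/(4q+3)}\to\infty$, so the risk is $o(h^{4q+2})$, and the fourth term gives $h\to0$. The second and third terms then imply $h\asymp1/K$, $\dist{Kx}\to0$ and $k_q\to k_q^*$.

It remains to consider the degree. For general $p$, the usual choices of $K$ and $\lambda$ give at best the rate $\Delta_N\{\max(p+1,2q)\}$.

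\begin{theorem}\label{th:degree}
Let $g\equiv1$, $1\le q\le p$ and $p\ne2q-1$. Put $s_0=\max(p+2,2q)$. If $s\ge s_0$ and $x\in(0,1)$ has $\kappa(x)=2$, then $R_N(x)=\Delta_N(s_0)N^{o(1)}$.
\end{theorem}

At almost every point, therefore, the possible gain is no derivative for $p<2q-1$, one derivative for $p>2q-1$, and two derivatives for $p=2q-1$.

\section{Discussion}

The lower bounds concern the maximal risk under parameters that depend neither on $f$ nor on the responses. Some restriction of this kind is necessary, because parameters chosen with knowledge of $f$ can remove the bias completely.

\begin{corollary}\label{cor:oracle}
Let $p=2q-1$ and $s>2q$. Fix $x\in(0,1)$ and $f\in\cF_s$ with $f^{(2q)}(x)\ne0$. There are a fixed $K$ and a sequence $\lambda_N$, both depending on $f$, for which $E\{\widehat f(x)-f(x)\}^2=O(N^{-1})$.
\end{corollary}

This is a spline counterpart of the bandwidths of \citet{H98}. We make no claim about data-driven parameters, boundary points or unequally spaced knots. We have also not tracked constants, so the results do not say at which sample sizes rule (\ref{eq:rule}) becomes preferable.

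The arithmetic conditions arise because the knots are tied to the ends of the interval. A grid shifted for each $x$ would allow $\theta=0$ in (\ref{eq:symbol}). By (\ref{eq:a0})--(\ref{eq:a2}), however, no shift and no $\lambda\ge0$ give an equivalent kernel of order greater than $2q+2$ when $p=2q-1$.

\appendix
\section*{Appendix. Technical details}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|u\|_N^2=N^{-1}\sum_iu(x_i)^2$. The spacings of the design are of order $1/N$, and for absolutely continuous $u$,
\begin{equation}
\left|\frac1N\sum_{i=1}^Nu(x_i)-\int_0^1ug\right|\le\frac1N\int_0^1|u'|.
\label{eq:quad}
\end{equation}
Let $\phi_0$ be a fixed smooth function with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. We use Dirichlet's theorem in the following form: for real $T\ge1$ there is a reduced fraction $j/l$ with $l\le T$ and $|lx-j|<1/T$.

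\subsection{Proof of Lemma \ref{lem:decay}}

Equivalence of norms on polynomials gives the first relation in
$$
\|u^*\|^2\asymp\sum_{l=0}^qh^{2l}\|u^{(l)}\|^2\asymp\|u\|^2+\lambda\|u^{(q)}\|^2,\qquad u\in\cS.
$$
The second follows from the inverse inequality on each knot interval if $h=1/K$, and from the interpolation inequality for intermediate derivatives if $h^{2q}=\lambda$. By (\ref{eq:quad}), $\|u\|_N^2$ differs from $\int u^2g$ by at most $2\|u^*\|^2/(Nh)$. Hence, for $Nh\ge C_0$ with $C_0$ large,
\begin{equation}
[u,u]\asymp\|u^*\|^2,\qquad\|u\|_\infty\le Ch^{-1/2}\|u^*\|,
\label{eq:coercive}
\end{equation}
where the second bound is Sobolev's inequality. In particular the pair is admissible.

We now use exponential weights in the manner of \citet{CT73}. For $u=\sum_jc_jB_j$ and smooth $\phi$, put $T_\phi u=\sum_j\phi(j/K)c_jB_j$. In the B-splines of degree $p-l$, the derivative $u^{(l)}$ has coefficients $K^l\nabla^lc_j$, where $\nabla$ is the backward difference. On each knot interval, the largest absolute value of the active coefficients is comparable to $\sup|u^{(l)}|$. The discrete Leibniz rule
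$$
\nabla^l(\phi c)_j=\sum_{i=0}^l\binom li(\nabla^i\phi)_j(\nabla^{l-i}c)_{j-i}
$$
and $1/K\le h$ therefore give, for $0\le l\le q$,
\begin{equation}
h^l\left|(T_\phi u)^{(l)}(t)-\phi(t)u^{(l)}(t)\right|\le Cu^*(t)\max_{1\le i\le q}\;\sup_{|t'-t|\le(p+1)h}h^i|\phi^{(i)}(t')|.
\label{eq:mult}
\end{equation}
Take $\phi(t)=\exp\{\pm\eta(t-x)/h\}$ with $0<\eta\le1$. The right side of (\ref{eq:mult}) is then at most $C\eta\phi(t)u^*(t)$, and likewise for $1/\phi$. Each knot interval contains at most $CN/K$ design points, so $\|u^*\|_N\le C\|u^*\|$. Since $\lambda\le h^{2q}$, we obtain
$$
\left|[T_{1/\phi}u,T_\phi u]-[u,u]\right|\le C\eta\|u^*\|^2.
$$
Choose $\eta$ small and put $u=T_\phi W$, so that $T_{1/\phi}u=W$. By (\ref{eq:coercive}),
$$
c\|u^*\|^2\le[W,T_\phi u]=(T_\phi u)(x)\le C\|u\|_\infty\le Ch^{-1/2}\|u^*\|.
$$
Thus $\|u^*\|^2\le C/h$, and the coefficients of $u$ are at most $C/h$ in absolute value. Also $W^*\le Cu^*/\phi$ by (\ref{eq:mult}). The two choices of sign together give (\ref{eq:decay}). The variance is $\sigma^2\|W\|_N^2/N\le C/(Nh)$.

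For the lower bound we first show that, whenever $1/N\le h\le1$ and $e^{(q)}\in L_2[0,1]$,
\begin{equation}
e(x)^2\le C\left(h^{-1}\|e\|_N^2+h^{2q-1}\|e^{(q)}\|^2\right).
\label{eq:sampling}
\end{equation}
Let $M=\lceil Nh/(2q)\rceil$ and take $qM$ consecutive design points within $Ch$ of $x$. Split them into $M$ groups according to their index modulo $M$. The $q$ points of a group are at least $ch$ apart. At all these points, $e$ differs from its Taylor polynomial of degree $q-1$ at $x$ by at most $Ch^{q-1/2}\|e^{(q)}\|$. Lagrange interpolation of this polynomial bounds $e(x)^2$ by $Ch^{2q-1}\|e^{(q)}\|^2$ plus $C$ times the sum of $e(x_i)^2$ over any one group. Averaging over the groups gives (\ref{eq:sampling}).

Now let $v=T_\phi1$ with $\phi(t)=\phi_0\{(t-x)/(Lh)\}$ and $L\ge p+1$. Then
$$
v(x)=1,\qquad\|v\|_N^2\le CLh,\qquad\|v^{(q)}\|^2\le C(Lh)^{1-2q}.
$$
Let $u$ solve (\ref{eq:min}) for the data $v(x_i)$. If $\lambda=0$, then $u=v$. Otherwise, comparison with $v$ gives $\|u-v\|_N^2\le\lambda\|v^{(q)}\|^2$ and $\|u^{(q)}\|\le\|v^{(q)}\|$. By (\ref{eq:sampling}), $\{u(x)-1\}^2\le CL^{1-2q}$. For a large constant $L$ it follows that $1/2\le u(x)\le\|W\|_N\|v\|_N$, and so $\|W\|_N^2\ge c/h$.\hfill$\square$

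\subsection{Proof of Lemma \ref{lem:moments}}

Let $z=\omega/K$ be real and small, and put $u_\omega(t)=e^{\ii\omega(t-x)}A(z,Kt)$. The Fourier transform $\widehat B(z)=\{(1-e^{-\ii z})/(\ii z)\}^r$ satisfies $\widehat B(z+2\pi l)=\widehat B(z)\{z/(z+2\pi l)\}^r$. By Poisson summation, $u_\omega$ is therefore a multiple of the exponential spline $\sum_{j\in\mathbb Z}e^{\ii zj}B_j$ of \citet{S73}. The denominator in (\ref{eq:symbol}) equals
$$
\sum_{l\in\mathbb Z}\left(\frac z{z+2\pi l}\right)^{2r}\{1+\rho(z+2\pi l)^{2q}\}.
$$
Integrating the series for $u_\omega$ term by term, we find for every $j$ that
\begin{equation}
g(x)\int_{\mathbb R}\{u_\omega(t)-e^{\ii\omega(t-x)}\}B_j(t)dt+\lambda\int_{\mathbb R}u_\omega^{(q)}B_j^{(q)}=0.
\label{eq:galerkin}
\end{equation}
The coefficient of $(\ii\omega)^m/m!$ in $u_\omega$ is the spline $v_m(t)=(t-x)^m+e_m(t)$, where
$$
e_m(t)=\sum_{j=1}^m\frac{m!}{(m-j)!}\,\ii^{-j}a_j(Kt)(t-x)^{m-j}.
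$$

For complex $|\omega|\le c/h$ with $c$ small, the denominator in (\ref{eq:symbol}) lies within $1/2$ of one. The first $p$ derivatives of $S_r(z,\theta)$ in $\theta$ are bounded, because this is true of $\psi_r$ and $S_r-\psi_r$ has Fourier coefficients $O(|l|^{-r-1})$. For $l\le q$ we have $K^l|z|^r\le|\omega|^l$, so the $l$th derivative of $A(z,Kt)$ in $t$ is $O(h^{-l})$. Cauchy's estimates give
$$
|e_m^{(l)}(t)|\le Ch^{-l}(h+|t-x|)^m\qquad(0\le l\le q).
$$
Moreover, $\int_0^1W^*(t)(h+|t-x|)^mdt\le Ch^m$ by (\ref{eq:decay}) and the Cauchy--Schwarz inequality.

The functional $v\mapsto g(x)\int_0^1e_mv+\lambda\int_0^1v_m^{(q)}v^{(q)}$ on $\cS$ is bounded by $C\|v^*\|$. By (\ref{eq:galerkin}) it vanishes on every $B_j$ supported in $[0,1]$. Let $\chi$ be a fixed smooth function with compact support in $(0,1)$ that equals one near $\cI$. For small $h$ the functional vanishes on $T_\chi W$. The remainder $T_{1-\chi}W$ is zero on a fixed neighbourhood of $\cI$, so (\ref{eq:mult}) and (\ref{eq:decay}) give $\|(T_{1-\chi}W)^*\|=O(e^{-c/h})$. Hence the functional is $O(e^{-c/h})$ at $W$. Insert this into $[W,v_m]=v_m(x)$ and apply (\ref{eq:quad}) to $We_m$. The result is
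\begin{equation}
\mu_m=m!\,\ii^{-m}a_m(Kx)-\int_0^1\{g(t)-g(x)\}e_m(t)W(t)dt+O(N^{-1}+e^{-c/h}).
\label{eq:mu}
\end{equation}
This proves the lemma for $g\equiv1$.

Let $p=2q-1$. The integral in (\ref{eq:mu}) is always $O(h^{m+1})$, and it is zero for $m<2q$ because $e_m=0$. Only $m=2q$ remains. In this case $e_m(t)=b+P(Kt)$, where $b$ is constant, $P$ has period one and mean zero, and both are $O(h^{2q})$.

For the constant part, expand $1-g(x)/g(t)$ about $x$ and use (\ref{eq:quad}) and the case $m=1$. This gives
$$
\int_0^1\{g(t)-g(x)\}W(t)dt=\frac{g'(x)}{g(x)}\mu_1+O(N^{-1}+h^2)=O(N^{-1}+h^2).
$$
For the periodic part, note that $\widehat B$ has zeros of order $r\ge2$ at $2\pi l$ $(l\ne0)$. Thus $P(Kt)$ is orthogonal on $\mathbb R$ to $B_j(t)$ and to $tB_j(t)$. If $B_j$ is supported in $[0,1]$, a linear approximation of $g$ on its support gives
$$
\int_0^1\{g(t)-g(x)\}P(Kt)B_j(t)dt=O(h^{2q}K^{-3}).
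$$
By (\ref{eq:decay}), $\sum_j|w_j|\le CK$, and the coefficients of the remaining B-splines are exponentially small. The periodic part therefore contributes $O(h^{2q+2})$.\hfill$\square$

\subsection{Proof of Theorem \ref{th:risk}}

Write $R=R(x,K,\lambda)$. We begin with bounds that hold for all $p\ge q$. Let $\lambda\le1$ and $Nh\ge C_0$. A constant multiple of $(\delta h)^s\phi_0\{(t-x)/(\delta h)\}$ lies in $\cF_s$ for $0<\delta\le1$. Since $|W|\le C/h$,
$$
\left|\frac1N\sum_iW(x_i)\phi_0\{(x_i-x)/(\delta h)\}\right|\le C\{\delta+(Nh)^{-1}\}\le\frac12
$$
when $\delta$ is small and $C_0$ is large. The bias for this function is at least $ch^s$ in absolute value. A constant multiple of $(t-x)^m$ also lies in $\cF_s$. Together with Lemma~\ref{lem:decay}, this gives
\begin{equation}
R\ge c\left\{(Nh)^{-1}+h^{2s}+\mu_m^2\right\}\qquad\text{for each fixed }m\ge1.
\label{eq:basic}
\end{equation}
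If $Nh<C_0$, then $R\ge c$ by Lemma~\ref{lem:decay}. If $\lambda>1$, then (\ref{eq:sampling}) with $h=1$ gives $c\|W\|_\infty^2\le[W,W]=W(x)$. So $|W|\le C$, and the same test function with $h$ replaced by one gives $R\ge c$. This proves the last assertion of the theorem.

Now let $p=2q-1$. If $h$ is bounded away from zero, both sides of (\ref{eq:risk}) are of order one. We may therefore assume that $h$ is small. By Taylor's theorem and (\ref{eq:decay}), the absolute bias is at most $\sum_{m=1}^{2q+1}|\mu_m|+Ch^{\bar s}$ on $\cF_s$. The upper bound in (\ref{eq:risk}) follows from Lemmas~\ref{lem:decay} and~\ref{lem:moments}, from (\ref{eq:a0}) and (\ref{eq:a1}), and from $|\psi_{2q+1}(\theta)|\le C\dist\theta$.

For the lower bound we first prove
\begin{equation}
R\ge ch^{4q+4}.
\label{eq:sat}
\end{equation}
We may suppose $R\le h^{4q+4}$. Then $N^{-1}=O(h^{4q+4})$ by (\ref{eq:basic}). Lemma~\ref{lem:moments} and (\ref{eq:basic}) show that $a_{2q}(Kx)$ and $a_{2q+1}(Kx)$ are $O(h^{2q+2})$. The first of these bounds gives $\lambda\le CK^{-2q}+Ch^{2q+2}$, so $h\asymp1/K$. Consequently
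$$
\rho=\psi(Kx)+O(h^2),\qquad\psi_{2q+1}(Kx)=O(h).
$$
The second relation places $Kx$ within $O(h)$ of $0$ or $1/2$ modulo one. The value $1/2$ is excluded by the first relation, because $\psi(1/2)<0\le\rho$. Hence $\dist{Kx}=O(h)$ and $\rho=\psi(0)+O(h)$. By (\ref{eq:a2}) and the remark following it, $|a_{2q+2}(Kx)|\ge ch^{2q+2}$. The error in Lemma~\ref{lem:moments} for $m=2q+2$ is $O(h^{2q+3})$. Thus $|\mu_{2q+2}|\ge ch^{2q+2}$, and (\ref{eq:sat}) follows from (\ref{eq:basic}).

By (\ref{eq:basic}) and (\ref{eq:sat}), the errors in Lemma~\ref{lem:moments} are $O(R^{1/2})$. Therefore
$$
K^{-2q}|\psi(Kx)-\rho|+K^{-2q-1}|\psi_{2q+1}(Kx)|\le CR^{1/2}.
$$
Finally, $\dist\theta\le C\{|\psi_{2q+1}(\theta)|+|\psi(\theta)-\rho|\}$ for all $\theta$ and all $\rho\ge0$. Indeed, the second summand is bounded below near $\theta=1/2$, and the first is at least $c\dist\theta$ elsewhere. All four terms in (\ref{eq:risk}) are thus $O(R)$.\hfill$\square$

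\subsection{Proof of Theorem \ref{th:best}}

Let $\Phi_0=\min_{K\ge1}\Phi(K)$, which tends to zero uniformly in $x$. Choose $\theta_1>0$ such that $\psi(\theta)>0$ for $\dist\theta<\theta_1$. If $\psi(Kx)<0$, then $\dist{Kx}\ge\theta_1$. Dirichlet's theorem gives $l\le1/\theta_1$ with $\dist{lKx}<\theta_1$, and then $\Phi(lK)\le l\Phi(K)$. So the number $K$ selected by (\ref{eq:rule}) satisfies $\Phi(K)\le C\Phi_0$. In particular $K\to\infty$ and $K/N\to0$. Since $h\asymp1/K$, Theorem~\ref{th:risk} bounds the risk of the rule by $C\Phi_0$.

Conversely, consider any pair covered by (\ref{eq:risk}). If $\rho\le2\psi(0)$, then $h\asymp1/K$ and $R\ge c\Phi(K)$. If $\rho>2\psi(0)$, then the second term of (\ref{eq:risk}) is at least $c\lambda^2\ge ch^{4q}$, and so $R\ge c\Phi(\lceil1/h\rceil)$. All other pairs have $R\ge c$. Hence $R_N(x)\asymp\Phi_0$.

It remains to evaluate $\Phi_0$. By definition,
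\begin{equation}
D_N(x)\le T\iff|x-j/l|\le T^{2q+1/2}N^{-1/2}\ \text{ for some $j$ and some $l\le T$}.
\label{eq:D}
\end{equation}
Put $n=N^{1/(2\bar s+1)}=N\Delta_N(\bar s)$. First let $K$ minimize $\Phi$ and put $T=N\Phi_0$. Then $T\ge\max(K,NK^{-2\bar s})\ge n$, and
$$
\dist{Kx}/K\le K^{2q}(T/N)^{1/2}\le T^{2q+1/2}N^{-1/2}.
$$
So $N\Phi_0\ge\max\{n,D_N(x)\}$. Next put $T=\max\{n,D_N(x)\}$, take $j/l$ from (\ref{eq:D}), and let $K$ be a multiple of $l$ in $[T,2T]$. Since $\dist{Kx}\le K|x-j/l|$, we get $N\Phi(K)\le4T$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:dioph}}

Dirichlet's theorem and (\ref{eq:D}) give
\begin{equation}
D_N(x)\le N^{1/(4q+3)}\qquad\text{for all }x,
\label{eq:Dmax}
\end{equation}
which proves (a). For rational $x$ the sequence $D_N(x)$ is bounded.

Let $x$ be irrational, $0<\beta\le1$ and $\gamma\ge0$. Put
$$
T_N=N^{1/(4q+3+2\beta)}(\log N)^\gamma,\qquad\gamma'=\gamma(2q+3/2+\beta),\qquad F(T)=T^{-\beta}(\log T)^{\gamma'}.
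$$
We claim that
\begin{equation}
D_N(x)=O(T_N)\iff\inf_{l\ge1}\,l\,F(1/\dist{lx})>0.
\label{eq:equiv}
\end{equation}
We have $T_N^{2q+1/2}N^{-1/2}\asymp F(T_N)/T_N$ and $T_{N+1}/T_N\to1$. By (\ref{eq:D}), the left side of (\ref{eq:equiv}) is therefore equivalent to the following statement: for some $C$ and all large $T$, there is $j/l$ with $l\le T$ and $|x-j/l|\le CF(T)/T$.

Suppose that the right side of (\ref{eq:equiv}) holds, and take $j/l$ from Dirichlet's theorem. As $F$ is eventually decreasing, $1/l\le CF(T)$. Hence $|x-j/l|<1/(lT)\le CF(T)/T$.

Conversely, suppose that the left side holds. Let $\varepsilon=\dist{lx}=|lx-j|$ and $T=1/(2\varepsilon)$. A fraction different from $j/l$ with denominator at most $T$ is at distance at least $1/(lT)=2\varepsilon/l$ from $j/l$. So every fraction with denominator at most $T$ is at distance at least $\varepsilon/l$ from $x$. For small $\varepsilon$ this yields $\varepsilon/l\le CF(T)/T$, and hence $lF(1/\varepsilon)\ge c$. The last inequality is trivial when $\varepsilon$ is bounded away from zero. This proves (\ref{eq:equiv}).

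The case $\gamma=0$ is (b). The condition in (b) holds if $1/\beta>\kappa(x)-1$ and fails if $1/\beta<\kappa(x)-1$. Together with (\ref{eq:Dmax}) and Theorem~\ref{th:best}, this gives the exponent in (c). For every $x$ there are infinitely many $K$ with $\dist{Kx}<1/K$. For such $K$ and $N=K^{4q+5}$ we have $\Phi(K)\le3\Delta_N(2q+2)$. With Theorem~\ref{th:best} this proves the first assertion of (c).

For $\beta=1$, the right side of (\ref{eq:equiv}) is equivalent to $\inf_l\,l\{\log(2l)\}^{\gamma'}\dist{lx}>0$. By Khinchin's theorem this holds for almost every $x$ if $\gamma'>1$, and for almost no $x$ otherwise. Since $\gamma'=\gamma(4q+5)/2$, part (d) follows.\hfill$\square$

\subsection{Proof of Theorem \ref{th:int}}

The function $R_N$ is measurable, being an infimum of continuous functions. Put $n=N^{1/(4q+5)}$, $T_1=N^{1/(4q+3)}$ and $\nu_0=2q+5/2$. Let $m(T)$ be the Lebesgue measure of $\{x\in\cI:D_N(x)>T\}$. By (\ref{eq:Dmax}), $m(T)=0$ for $T\ge T_1$. For $T\ge n$ set
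$$
\delta=T^{2q+1/2}N^{-1/2},\qquad L=\frac1{\delta T}=(T_1/T)^{2q+3/2},
$$
so that $L/T=(n/T)^{\nu_0}\le1$.

If $D_N(x)>T$, then the fraction in Dirichlet's theorem satisfies $\delta<|x-j/l|<1/(lT)$, and so $l<L$. Hence
$$
m(T)\le\sum_{l<L}\frac{2(l+1)}{lT}\le4(n/T)^{\nu_0}.
$$

For the reverse bound, consider the reduced fractions $j/l$ with $l\le L/4$ in the middle half of $\cI$. By the equidistribution of Farey fractions, there are at least $cL^2$ of them once $L$ exceeds a constant, that is, for $T\le cT_1$. To each attach the set
$$
\{x:1/(4lT)<|x-j/l|\le1/(2lT)\}.
$$
These sets lie in $\cI$. They are disjoint, because distinct fractions $j/l$ and $j'/l'$ are at least $1/(ll')$ apart and $l,l'\le T/4$. A point of the set attached to $j/l$ is at distance more than $1/(4lT)\ge\delta$ from $j/l$, and at least $1/(2lT)$ from any other fraction with denominator at most $T$. It therefore has $D_N(x)>T$. Each set has measure at least $2/(LT)$, so
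$$
m(T)\ge c(n/T)^{\nu_0}\qquad(n\le T\le cT_1).
$$

By Theorem~\ref{th:best},
$$
\int_\cI\{NR_N(x)\}^\nu dx\asymp n^\nu+\int_n^{T_1}T^{\nu-1}m(T)dT.
$$
This has order $n^\nu$ for $\nu<\nu_0$ and order $n^\nu\log N$ for $\nu=\nu_0$. For $\nu>\nu_0$ it has order $n^{\nu_0}T_1^{\nu-\nu_0}=T_1^{\nu-1}$. These are the three stated rates. The assertion on the supremum follows from $m(cT_1)>0$ and (\ref{eq:Dmax}).\hfill$\square$

\subsection{Proof of Theorem \ref{th:fixed}}

Let $\kappa(x)=2$ and $\varepsilon>0$. Then
\begin{equation}
\dist{Kx}\ge cK^{-1-\varepsilon}\quad(K\ge1),\qquad\min_{n\le K\le2n}\dist{Kx-\theta}\le Cn^{-1+\varepsilon}
\label{eq:two}
\end{equation}
for all $\theta$ and all integers $n\ge1$, with constants depending on $x$ and $\varepsilon$. The first bound is the definition of $\kappa(x)=2$. For the second, take a reduced $j/l$ with $l\le n$ and $|lx-j|<1/n$. The first bound gives $l\ge cn^{1-\varepsilon}$. Modulo one, the points $Kx$ $(K=n,\ldots,n+l-1)$ lie within $1/n$ of the $l$ distinct points of a grid with spacing $1/l$. One of them is thus within $2/l$ of $\theta$.

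For fixed $k_q$ we have $h\asymp1/K$. Pairs outside the range of (\ref{eq:risk}) have risk at least $c$ and can be ignored. For the others,
$$
R(x,K,\lambda)\asymp\frac KN+K^{-4q}\left[\{\psi(Kx)-\rho\}^2+K^{-2}\dist{Kx}^2+K^{-4}\right].
$$

If $k_q>k_q^*$, then $\rho>\max\psi$ and the square bracket is of order one. This gives (a).

If $k_q<k_q^*$, then $|\psi(\theta)-\rho|+\dist\theta\ge c$ for all $\theta$, so the bracket is at least $cK^{-2}$. On the other hand, $\psi$ is Lipschitz and $\psi(\theta)=\rho$ has a solution. By (\ref{eq:two}) the bracket is $O(K^{-2+2\varepsilon})$ for some $K\asymp N^{1/(4q+3)}$. This gives (b).

Let $k_q=k_q^*$. For $q\ge2$ we have $\psi(0)-\psi(\theta)\le C\dist\theta^2$. By (\ref{eq:two}) the bracket is $O(K^{-4+4\varepsilon})$ for some $K\asymp N^{1/(4q+5)}$, and it is always at least $K^{-4}$. For $q=1$ we have $\psi(0)-\psi(\theta)=\dist\theta(1-\dist\theta)/2$. By (\ref{eq:two}) the bracket is always at least $cK^{-2-2\varepsilon}$, and it is $O(K^{-2+2\varepsilon})$ for some $K\asymp N^{1/7}$. This gives (c).\hfill$\square$

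\subsection{Proof of Theorem \ref{th:degree}}

The absolute bias on $\cF_s$ is at most $\sum_{1\le m<s_0}|\mu_m|+Ch^{s_0}$ when $\lambda\le1$ and $Nh\ge C_0$. If $s_0=r+1$, take $\lambda=0$. Then $a_m=0$ for $m<r$ and $a_r=K^{-r}\psi_r$. Applying (\ref{eq:two}) at a zero of $\psi_r$, we find $K\asymp N^{1/(2s_0+1)}$ with $a_r(Kx)=O(K^{-s_0+\varepsilon})$. If $s_0=2q>r+1$, take $K=N$ and $\lambda=N^{-2q/(4q+1)}$. Then $a_m=O(N^{-r})$ for $m<2q$. In both cases Lemmas~\ref{lem:decay} and~\ref{lem:moments} give the upper bound.

For the lower bound, the first paragraph of the proof of Theorem~\ref{th:risk} allows us to assume $C_0/N\le h\le h_0$. By (\ref{eq:basic}) it suffices to show $R^{1/2}\ge ch^{s_0+\varepsilon}$. Since $N^{-1}+e^{-c/h}=O(R^{1/2})$, Lemma~\ref{lem:moments} and (\ref{eq:basic}) give $a_m(Kx)=O(R^{1/2})$ for each fixed $m$.

Multiply $A(\omega/K,Kx)-1$ by the denominator in (\ref{eq:symbol}), whose Taylor coefficients in $\omega$ are bounded. The coefficients $b_m$ of the product are again $O(R^{1/2})$. For $m<2r$ they are
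$$
b_m=\mathbb I(m\ge r)\binom{-r}{m-r}K^{-m}\psi_m(Kx)-\mathbb I(m=2q)\lambda,
$$
where $\mathbb I$ denotes the indicator. This covers $m=r$, $m=r+1$ and $m=2q$.

If $\lambda K^{2q}$ exceeds a large constant, then $|b_{2q}|\ge\lambda/2\ge ch^{s_0}$. Otherwise $h\asymp1/K$. Recall that $2q\ne r$. If also $2q\ne r+1$, then $|b_r|+|b_{r+1}|\ge cK^{-r-1}$, because $\psi_r$ and $\psi_{r+1}$ have no common zero. If $2q=r+1$, then $r$ is odd, and (\ref{eq:two}) gives $|b_r|\ge cK^{-r}\dist{2Kx}\ge cK^{-r-1-\varepsilon}$. As $r+1\le s_0$, the required bound holds in each case.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:oracle}}

By Taylor's theorem, Lemma~\ref{lem:moments} and (\ref{eq:a0}), uniformly in $0\le\rho\le2\psi(0)$ and for large $K\le N/C_0$,
$$
E\widehat f(x)-f(x)=(-1)^qK^{-2q}\{\psi(Kx)-\rho\}f^{(2q)}(x)+O\{K^{-\min(s,2q+1)}+N^{-1}\}.
$$
There are arbitrarily large $K$ with $\psi(Kx)\ge\psi(0)/2$. Fix one that is large enough. For all large $N$, the bias then has opposite signs at $\rho=0$ and at $\rho=2\psi(0)$. It is continuous in $\lambda$, so it vanishes at some intermediate value $\lambda_N$. The variance is $O(K/N)$ by Lemma~\ref{lem:decay}.\hfill$\square$

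\end{document}
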